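\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informal}{Informal Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\PY}{\mathcal{P}_1(\mathcal{Y})}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Softmax}{Softmax}

\title{Approximating Conditional Distributions by Classification\\
\large An Elementary Proof for Probabilistic Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kratsios' quantitative universal approximation theorem for probabilistic transformers, which approximate continuous maps into the $1$-Wasserstein space. The proof has two parts. First, convexity of the Wasserstein distance shows that the network only has to put its largest output in an acceptable position; the values of its outputs do not matter. Second, we write down two networks which do so, one for ReLU and one for all admissible activations. No universal approximation theorem, continuous selection, or partition of unity is used. We recover the original width and depth estimates, with better exponents for H\"older targets, and we correct the printed bound on the number of attention heads.
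\end{abstract}

\noindent\textbf{Keywords:} Regular Conditional Distributions, Probabilistic Transformers, Universal Approximation, Deep Narrow Networks, Bit Extraction.

\noindent\textbf{MSC (2020):} 68T07, 41A65, 49Q22.

\section{Introduction}

A regular conditional distribution assigns a probability measure to each input, so a model for it must have measures as outputs. The \emph{probabilistic transformer} (PT) of Kratsios \cite{K} does this by mixing $N$ finitely supported measures, with weights given by the softmax of a feedforward network. The main theorem of \cite{K} states that PTs uniformly approximate every continuous map $f$ from a suitable compact metric space to the $1$-Wasserstein space. Moreover, $N$ can be taken to be the covering number of the image of $f$, and the network has controlled width and depth.

The proof in \cite{K} embeds the Wasserstein space in a Lipschitz-free Banach space and selects a continuous approximate metric projection there. It then transfers the problem to a simplex, shrinks the simplex, and inverts the softmax. The resulting function is approximated by citing one of three theorems \cite{KL,KP,SYZ}, according to the activation. Two problems account for this machinery.
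\begin{enumerate}[(i)]
\item \textbf{Problem 1 - Choosing the Weights.} The nearest of $N$ given measures does not depend continuously on the input. We ask: \emph{must a continuous choice of weights be built before the network is?}
\item \textbf{Problem 2 - Building the Network.} The three cited theorems reproduce the values of an arbitrary continuous function. We ask: \emph{is there a weaker task which suffices, and which can be done by hand at no greater size?}
\end{enumerate}

\paragraph{The Classification Step}
Label each input $x$ by the measures nearest to $f(x)$. Suppose that the largest output of a network always points to a label carried by some nearby input. Multiply the outputs by a large constant, which costs neither width nor depth. The softmax then puts almost all of its mass on such labels. Each of these is almost optimal, so by convexity it does not matter how the mass is shared among them. This settles Problem~1, and it identifies the weaker task in Problem~2.

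\begin{informal}[Classification Suffices]
A network which classifies the input space correctly, up to a short distance, becomes an approximate metric projection once its last layer is rescaled. Such networks are given by explicit formulas.
\end{informal}

The first formula is a sum of high powers of affine functions. The second is a non-negative ReLU network of which only the set of positivity is prescribed.

\paragraph{Connection to Earlier Proofs}
The theory of \cite{K} was extended to more general target spaces in \cite{AKP,KLLHD}, again on top of Euclidean universal approximators. The shortest related arguments we know are those of Agram, Hmioui and Rems \cite[Lemma~1]{AHR} and of Wang et al.\ \cite[Theorem~2.1]{Wang}, both for the $2$-Wasserstein distance. They build a partition of unity, make it strictly positive, take logarithms, invoke the classical universal approximation theorem, and convert the error in the weights into a Wasserstein error. They are qualitative, and give neither the minimal $N$ nor the width and depth.

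If one likewise grants a density theorem for networks, our proof reduces to Appendix~\ref{s:mainproof} and needs none of the other four steps (Remark~\ref{r:blackbox}). We do not grant one. The four lemmata of Appendix~\ref{s:lemmata} replace \cite{KL,KP,SYZ} and supply the rates, using only calculus and compactness.

Most of the ingredients are known. Steep softmax gates approximate indicators of cells in \cite{JT}, and softmax partitions of unity are used in \cite{SL}. Comparing distances through affine functions is standard for Voronoi diagrams \cite{ES}. Lemma~\ref{l:programs} follows the register model of Kidger and Lyons \cite{KL}, including their emulation of the identity and the square, and it uses the smoothing device of \cite{LLPS}. The square-root depth for ReLU, and its derivation on two scales, are due to Yarotsky \cite{Y} and were refined in \cite{SYZ}; they rest on the bit extraction of \cite{BMM}. Folding the input space appears in \cite{MPCB}, and shifted grids come from dimension theory; see \cite{O}.

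Our contribution is the reduction to classification and the shortening of these constructions which it permits. In particular, we extract bits by the positively homogeneous recursion \eqref{e:recursion}. It holds at every input, so there is no exceptional region to repair afterwards, as there is in \cite{SYZ}.

\subsection*{The Probabilistic Transformer}

Throughout, $(\X,d_\X)$ is a non-empty compact metric space, $\Y\subseteq\R^D$ is non-empty and closed, and $\varphi:\X\to\R^d$ is a continuous injective feature map. We write $(\PY,\W)$ for the $1$-Wasserstein space over $\Y$. The activation is always subject to the following condition.

\begin{condition}[Kidger--Lyons Condition, as in \cite{K}]\label{c:KL}
The function $\sigma\in C(\R)$ is not affine, and $\sigma'(a)$ exists and is non-zero for some $a\in\R$.
\end{condition}

The next condition is needed only to express our rates in the terms of \cite{K}.

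\begin{condition}[Bi-H\"older Features]\label{c:holder}
For some $0<C_L\le C_U$ and $\alpha\in(0,1]$, and for all $x,x'\in\X$,
\[
C_L\,d_\X(x,x')^\alpha\le\|\varphi(x)-\varphi(x')\|\le C_U\,d_\X(x,x')^\alpha .
\]
\end{condition}

A \emph{network} of depth $J$ is a map $W_{J+1}\circ\sigma\circ W_J\circ\dots\circ\sigma\circ W_1$, where the $W_j$ are affine and $\sigma$ acts on each coordinate. Its \emph{width} is the largest dimension which occurs.

\begin{definition}[Probabilistic Transformer \cite{K}]
A PT with attention parameters $N$ and $Q$ is a map\footnote{This is the model constructed in the proofs of \cite{K}. The recursion displayed in Definition~1 there omits $\varphi$ and the first affine map.}
\[
\hat T(x)=\sum_{n=1}^N\big[\Softmax\big(\hat f(\varphi(x))\big)\big]_n\,\hat\mu_n,
\qquad [\Softmax(s)]_n=\frac{e^{s_n}}{\sum_m e^{s_m}},
\]
where $\hat f:\R^d\to\R^N$ is a network and each \emph{head} $\hat\mu_n\in\PY$ is supported on at most $Q$ points. The width and depth of $\hat T$ are those of $\hat f$.
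\end{definition}

\subsection{Notation}

We write $|A|$ for the diameter of a set $A$, and we put $t_+=\operatorname{ReLU}(t)=\max\{t,0\}$ and $\dist(u,\emptyset)=\infty$. Given a continuous $f:\X\to\PY$ and $t>0$, the \emph{resolution} needed for accuracy $t$ is
\[
\kappa(t)=\sup\Big(\{1\}\cup\Big\{\frac{|\varphi(\X)|}{\|\varphi(x)-\varphi(x')\|}:\ \W(f(x),f(x'))>t\Big\}\Big).
\]
It is non-increasing in $t$. It is finite because $\|\varphi(x)-\varphi(x')\|$ is continuous and positive on the compact set of pairs with $\W(f(x),f(x'))\ge t$.

Let $\omega_f$ be a non-decreasing modulus of continuity of $f$, and let $\omega_f^{-1}(t)=\sup\{s:\omega_f(s)\le t\}$. Every pair in the definition of $\kappa(t)$ has $d_\X(x,x')\ge\omega_f^{-1}(t)$. Under Condition~\ref{c:holder}, therefore, either there is no such pair and $\kappa(t)=1$, or
\begin{equation}\label{e:kappa}
\kappa(t)\le\frac{C_U}{C_L}\Big(\frac{|\X|}{\omega_f^{-1}(t)}\Big)^{\alpha}.
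\end{equation}

\section{Main Universal Approximation Results}

\subsection{Universal Approximation: The General Case}

The following is \cite[Theorem~1]{K}, with the same choice of $N$ and $Q$ and without the hypothesis that $\Y$ is path-connected. The quantization error $\epsilon_Q$ pays for replacing $f(\X)$ by finitely many heads. The approximation error $\epsilon_A$ pays for choosing among them with a network.

\begin{theorem}[Quantitative Universal Approximation]\label{t:main}
Let $f:\X\to\PY$ be continuous and let $\sigma$ satisfy Condition~\ref{c:KL}. For every $\epsilon_Q>0$ there is a least $N$ for which some $\mu_1,\dots,\mu_N\in f(\X)$ satisfy
\[
R:=\max_{x\in\X}\min_{n\le N}\W(f(x),\mu_n)<\epsilon_Q/2,
\]
and $N\le(3\kappa(\epsilon_Q/3))^d$. There is a least $Q$ for which some $\hat\mu_1,\dots,\hat\mu_N\in\PY$, each supported on at most $Q$ points, satisfy
\[
\epsilon_S:=\epsilon_Q/2-\max_{n\le N}\W(\mu_n,\hat\mu_n)>0 .
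\]
For every $\epsilon_A>0$ there is a PT $\hat T$ with these heads such that:
\begin{enumerate}[(i)]
\item \textbf{Universal Approximation:} $\ \sup_{x\in\X}\W(f(x),\hat T(x))<\epsilon_Q+\epsilon_A$.
\item \textbf{Approximate Metric Projection:} $\ \sup_{x\in\X}\W(f(x),\hat T(x))\le R+\epsilon_A+\epsilon_Q/2$.
\end{enumerate}
The width and depth of $\hat T$ are bounded as in Table~\ref{tab:rates}, with $\kappa=\kappa((\epsilon_A+\epsilon_S)/3)\le\kappa(\epsilon_A/3)$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Activation} & \textbf{Width} & \textbf{Depth}\\
\midrule
$\sigma=\operatorname{ReLU}$ & $2d+N+4$ & $8d(d+1)\,N\,(6\sqrt d\,\kappa)^{d/2}$\\
$\sigma''(b)$ exists and is non-zero for some $b$ & $d+N+1$ & $(5\kappa)^d\,\lceil\log_2(11d\kappa^3)\rceil$\\
Any $\sigma$ satisfying Condition~\ref{c:KL} & $d+N+2$ & finite\\
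\bottomrule
\end{tabular}
\caption{Approximation Rates. The second row covers all smooth non-polynomial activations and all polynomials of degree at least $2$.}
\label{tab:rates}
\end{table}

Theorem~\ref{t:main} follows from a pointwise statement in which the heads are arbitrary.

\begin{proposition}[Pointwise Metric Projection]\label{p:pointwise}
Let $f$ and $\sigma$ be as above, let $\hat\mu_1,\dots,\hat\mu_N\in\PY$ be finitely supported, and let $\epsilon>0$. There is a PT $\hat T$ with these heads, bounded as in Table~\ref{tab:rates} with $\kappa=\kappa(\epsilon/3)$, such that
\[
\W(f(x),\hat T(x))\le\min_{n\le N}\W(f(x),\hat\mu_n)+\epsilon\qquad\text{for every }x\in\X .
\]
\end{proposition}

\begin{example}[H\"older Targets]\label{ex:holder}
Let $f$ be $\beta$-H\"older and assume Condition~\ref{c:holder}. Then $\kappa(t)=O(t^{-\alpha/\beta})$ by \eqref{e:kappa}. For ReLU the depth is $O(N\epsilon_A^{-\alpha d/(2\beta)})$, whereas the exponent of $1/\epsilon_A$ in \cite[Table~1]{K} is $\alpha d/\beta$. For smooth and for polynomial activations the depth is $O(\epsilon_A^{-\alpha d/\beta}\log(1/\epsilon_A))$, whereas the exponents there are $\alpha(2d+1)/\beta$ and $\alpha(4d+3)/\beta$.
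\end{example}

\subsection{Recovering the Original Rates}

We now compare Table~\ref{tab:rates} with \cite[Table~1]{K} for a general modulus $\omega_f$, under Condition~\ref{c:holder}. The depth entries there evaluate $\omega_f^{-1}$ at a positive multiple of $N-\sqrt N-1$, so they are meaningful only for $N\ge3$. Ours hold for all $N$.

\paragraph{Width}
The original widths are $d(N-1)+3^{d+3}\max\{d,3\}$ for ReLU and $d+N+2$ otherwise. Ours are no larger.

\paragraph{Depth for ReLU}
The original depth is
\[
N\Big(C^{(1)}+11\Big\lceil C^{(2)}\big(|\X|/\omega_f^{-1}(t)\big)^{\alpha d/2}\Big\rceil\Big),
\qquad t=C^{(3)}\frac{\epsilon_A^2}{2-\epsilon_A}\,\frac{N-\sqrt N-1}{N^{3/2}},
\]
for $\epsilon_A<1$. Taking $C^{(3)}\le1/3$ gives $t\le\epsilon_A/3$. By \eqref{e:kappa}, our bound implies this one with $C^{(1)}=8d(d+1)(6\sqrt d)^{d/2}$ and $C^{(2)}=C^{(1)}(C_U/C_L)^{d/2}$. The constant $C^{(2)}$ obtained in the proof in \cite{K} also depends on $C_L$ and $C_U$.

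\paragraph{Depth for Other Activations}
For smooth and for polynomial activations, the original entries are order estimates in $\epsilon_A$, with constants that may depend on the heads. They have the form $O(\omega_f^{-1}(c\,\epsilon_A^{p+1})^{-\alpha})$, with $p=2d$ and $p=4d+2$ respectively. Theorem~\ref{t:main} implies them for every modulus: since $\kappa\le\kappa(\epsilon_S/3)$, our depth stays bounded as $\epsilon_A\to0$. The improvements in Example~\ref{ex:holder} do not use the slack $\epsilon_S$. For general activations, \cite{K} claims no depth bound.

\paragraph{Number of Heads}
This entry needs a correction. It is printed as
\[
\Big\lceil\frac{C_U^{2d}}{C_L}\Big(\frac{2^{5/2}\,d\,|\X|^{2\alpha d}}{(d+1)^{1/2}\,\omega_f^{-1}(4\epsilon_Q/3)^{\alpha}}\Big)^{d}\Big\rceil .
\]
Take $\varphi=\mathrm{id}$ and $f(x)=\delta_x$. For $\X=[0,1/30]$ and $\epsilon_Q=1/300$, the expression equals $1$, while $N=11$. For $\X=\{0,1\}$ and $\epsilon_Q=1$, the denominator is infinite, while $N=2$. Thus the exponent of $|\X|$ and the factor $4/3$ must both be changed. Since $N=1$ when $|f(\X)|\le\epsilon_Q/3$, Theorem~\ref{t:main} and \eqref{e:kappa} give
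\[
N\le\max\Big\{1,\Big(\frac{3\,C_U\,|\X|^\alpha}{C_L\,\omega_f^{-1}(\epsilon_Q/3)^\alpha}\Big)^d\Big\}.
\]
This has the form of the covering lemma in \cite{K} from which the entry was derived.

\section{Conclusion}

Convexity of $\W$ and the freedom to rescale the last layer turn measure-valued approximation into classification. The required classifiers can be written down directly, and this proves the main theorem of \cite{K}, with its rates, from elementary facts. As in \cite{K}, the estimates concern the size of the architecture and not the magnitude of its parameters.

\appendix

\section{Background}

\subsection{Mixtures, Quantization, and Nets}

A mixture of couplings is a coupling of the mixtures. Hence, for every probability vector $w$,
\begin{equation}\label{e:convex}
\W\Big(\mu,\sum_n w_n\nu_n\Big)\le\sum_n w_n\W(\mu,\nu_n).
\end{equation}

Finitely supported measures are dense in $\PY$. Indeed, let $(y_q)$ be a dense sequence in $\Y$, and move each point to the first nearest of $y_1,\dots,y_Q$. For $\mu\in\PY$ this costs $\int\min_{q\le Q}\|y-y_q\|\,\mu(dy)$, which tends to $0$ by dominated convergence.

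Put $K=\varphi(\X)$. Translations and dilations of $\varphi$ leave $\kappa(\cdot)$ unchanged and can be absorbed in the first layer of a network. So we assume from now on that $0\in K$, and that $|K|=1$ unless $K=\{0\}$. Then
\begin{equation}\label{e:resolution}
\|\varphi(x)-\varphi(x')\|<1/\kappa(t)\quad\Longrightarrow\quad\W(f(x),f(x'))\le t .
\end{equation}
For $\eta>0$, an \emph{$\eta$-net} is a maximal $P\subseteq K$ whose points are at mutual distance at least $\eta$. Every point of $K$ is at distance less than $\eta$ from $P$. The open balls of radius $\eta/2$ about the points of $P$ are disjoint and lie in a ball of radius $1+\eta/2$, so
\begin{equation}\label{e:net}
\#P\le(1+2/\eta)^d .
\end{equation}

\subsection{Classifiers}

Let $K=V_1\cup\dots\cup V_N$, let $\kappa\ge1$, and put $\rho=1/\kappa$.

\begin{definition}[$\rho$-Classifier]
A continuous map $s:K\to\R^N$ is a \emph{$\rho$-classifier} if, for all $u\in K$ and $n\le N$,
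\[
\dist(u,V_n)\ge\rho\quad\Longrightarrow\quad s_n(u)<\max_m s_m(u).
\]
\end{definition}

The pairs $(u,n)$ on the left form a compact set. On it, $\max_m s_m(u)-s_n(u)$ is therefore at least some \emph{margin} $\gamma>0$. In particular, every continuous map which is uniformly close enough to a $\rho$-classifier is a $\rho$-classifier.

\subsection{Register Programs}

For $\tau\in C(\R)$, a \emph{$\tau$-step} on $r$ registers is a map
\[
\R^r\ni z\longmapsto A(z)+\tau(\ell(z))\,v ,
\]
where $A:\R^r\to\R^r$ and $\ell:\R^r\to\R$ are affine and $v\in\R^r$. A \emph{$\tau$-program} is a composition of $\tau$-steps, between an affine input map and an affine output map. Affine operations on the registers are free, since the next step or the output map absorbs them. When $\tau(t)=t^2$ we speak of \emph{squaring}. One ReLU step computes any one of
\[
y_+,\qquad |y|=2y_+-y,\qquad \min\{y,y'\}=y-(y-y')_+ ,
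\]
where $y$ and $y'$ are affine functions of the registers.

\section{Proof of Main Result}

\subsection{Technical Lemmata}\label{s:lemmata}

The first lemma lets us build classifiers as programs instead of networks. All limits in it are uniform on compact sets. Such limits of continuous maps are preserved by composition.

\begin{lemma}[From Programs to Networks]\label{l:programs}
Let $\sigma$ satisfy Condition~\ref{c:KL}.
\begin{enumerate}[(a)]
\item A $\sigma$-program with $r$ registers and $J$ steps is a limit of networks with $J$ hidden layers of $r+1$ neurons.
\item The same holds for a squaring program if $\sigma''(b)$ exists and is non-zero for some $b$.
\item Every squaring program with $r$ registers is a limit of networks whose hidden layers have $r+2$ neurons.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat a single step.

(a) One neuron computes $\sigma(\ell(z))$. The other $r$ neurons carry the registers, by
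\[
z_i=\lim_{\eta\to0}\frac{\sigma(a+\eta z_i)-\sigma(a)}{\eta\,\sigma'(a)} .
\]

(b) By Taylor's formula,
\begin{equation}\label{e:taylor}
t^2=\lim_{\eta\to0}\frac{2\big(\sigma(b+\eta t)-\sigma(b)-\eta\,\sigma'(b)\,t\big)}{\eta^2\,\sigma''(b)} .
\end{equation}
Put $t=\ell(z)$ and move the affine terms into $A$. This shows that a squaring step is a limit of $\sigma$-steps, and (a) applies.

(c) Since $\sigma$ is continuous and not affine, $\sigma(b+c)-2\sigma(b)+\sigma(b-c)\ne0$ for some $b\in\R$ and $c>0$. Let $S''=\sigma$, and set
\[
G(t)=\int_0^c\!\!\int_0^c\sigma(t+\xi-\xi')\,d\xi\,d\xi'=S(t+c)-2S(t)+S(t-c).
\]
Then $G\in C^2$ and $G''(b)\neq0$. By \eqref{e:taylor} for $G$, a squaring step is a limit of $G$-steps. In turn, $G$ is a limit of Riemann sums $\tau=\sum_i c_i\,\sigma(\cdot+t_i)$. Each such $\tau$-step is a $\sigma$-program with one more register $y$: set $(z,y)\leftarrow(A(z),\ell(z))$, and then add the terms $c_i\,\sigma(y+t_i)\,v$ to $z$ one at a time. Now apply (a).
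\end{proof}

Our first classifier is the nearest-neighbour rule, with a sum of high powers in place of a maximum.

\begin{lemma}[The Power-Sum Classifier]\label{l:power}
Some squaring program with $d+N$ registers and at most $(5\kappa)^d\lceil\log_2(11d\kappa^3)\rceil$ steps is a $\rho$-classifier.
\end{lemma}

\begin{proof}
Partition a $\rho/2$-net $P$ into sets $P_n\subseteq V_n$. By \eqref{e:net}, $\#P\le(5\kappa)^d\le e^{2d\kappa}$. Let $j=\lceil\log_2(11d\kappa^3)\rceil$ and $k=2^j$, and define
\[
\ell_p(u)=3+2\langle u,p\rangle-\|p\|^2=3+\|u\|^2-\|u-p\|^2,
\qquad
s_n(u)=\sum_{p\in P_n}\ell_p(u)^k .
\]
Each $\ell_p$ is affine, and $0<\ell_p\le4$ on $K$.

Suppose that $u\in K$ and $\dist(u,V_n)\ge\rho$. Choose $q\in P$ with $\|u-q\|<\rho/2$. For every $p\in P_n$,
\[
\ell_p(u)\le\ell_q(u)-\tfrac34\rho^2\le\big(1-\tfrac3{16}\rho^2\big)\,\ell_q(u).
\]
Since $\frac3{16}\rho^2k\ge\frac{33}{16}d\kappa>2d\kappa$, it follows that
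\[
s_n(u)\le\exp\big(2d\kappa-\tfrac3{16}\rho^2k\big)\,\ell_q(u)^k<\ell_q(u)^k\le\max_m s_m(u).
\]
So $s$ is a $\rho$-classifier, and hence so is $(s_1-s_N,\dots,s_{N-1}-s_N,0)$.

To compute the latter, keep $u$ in $d$ registers and the running differences in $N-1$ registers. For each $p\in P$, load $\ell_p(u)$ into the remaining register, square it $j$ times, and update the differences by an affine operation.
\end{proof}

For ReLU, the number of steps must be of the order of the square root of the number of cells in a grid. We achieve this by storing many signs in one real number.

\begin{lemma}[Unions of Cells as Positivity Sets]\label{l:cells}
Let $L$ be a positive integer, and call the $L^{2d}$ open cubes of the grid of side $1/L$ in $[0,L]^d$ cells. For every union $U$ of cells there is a function $g\ge0$ on $[0,L]^d$ with $\{g>0\}=U$ which is computed as follows: given $u$ in $d$ registers, at most $8dL^d$ ReLU steps add $g(u)$ to an output register, using $d+3$ scratch registers and leaving $u$ unchanged.
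\end{lemma}

\begin{proof}
\textbf{Step 1 - Addressing the Cells.}
Let $M=L^d$ and $\Gamma=\{0,\dots,L-1\}^d=\{b_1,\dots,b_M\}$. Set
\[
h(u)=\big(\min_{i\le d}\min\{u_i,1-u_i\}\big)_+,
\qquad
F(u)=\big(\dist(u_i,2\mathbb Z)\big)_{i=1}^d .
\]
The bump $h$ is positive exactly on $(0,1)^d$. For each $a\in\Gamma$, the fold $F$ maps $a+(0,1)^d$ bijectively onto $(0,1)^d$, taking cells to cells. The cells are therefore the sets
\[
C_{a,t}=\{u:\ h(u-a)>0,\ h(LF(u)-b_t)>0\},\qquad a\in\Gamma,\ 1\le t\le M .
\]

\textbf{Step 2 - Storing and Reading the Signs.}
Put $\theta_{a,M+1}=0$ and, going backwards, $\theta_{a,t}=\pm(1+\theta_{a,t+1})/2$, with the plus sign exactly when $C_{a,t}\subseteq U$. By induction $|\theta_{a,t}|<1$. Hence $\theta_{a,t}>0$ exactly when $C_{a,t}\subseteq U$, and $\theta_{a,t+1}=2|\theta_{a,t}|-1$. Define
\[
H(u)=\sum_{a\in\Gamma}h(u-a),\qquad z_t(u)=\sum_{a\in\Gamma}\theta_{a,t}\,h(u-a).
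\]
At most one of the numbers $h(u-a)$ is non-zero. So, at every $u$,
\begin{equation}\label{e:recursion}
z_{t+1}=2|z_t|-H .
\end{equation}
Now let
\[
g(u)=\sum_{t=1}^M\big(\min\{z_t(u),\,h(LF(u)-b_t)\}\big)_+ .
\]
The $t$-th term is positive exactly when $u\in C_{a,t}$ for some $a$ with $\theta_{a,t}>0$. Thus $\{g>0\}=U$.

\textbf{Step 3 - Counting.}
The scratch registers hold $F(u)$, $H$, the current $z_t$, and one working value. On $[0,L]^d$ we have $F_i(u)=u_i+2\sum_{j=1}^{L-1}(-1)^j(u_i-j)_+$, so $F$ costs at most $dM$ steps. Evaluating $h$ at an affine function of the registers costs $2d$ steps, so $H$ and $z_1$ together cost $2dM$ steps. Each term of $g$, followed by the update \eqref{e:recursion}, costs $2d+3$ steps. The total is at most $(5d+3)M\le8dM$.
\end{proof}

\begin{lemma}[The ReLU Classifier]\label{l:relu}
Some ReLU program with $2d+N+3$ registers and at most $8d(d+1)N(6\sqrt d\,\kappa)^{d/2}$ steps is a $\rho$-classifier.
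\end{lemma}

\begin{proof}
Choose $c\in\R^d$ with $K\subseteq c+[0,1]^d$. Let $\eta=\rho/\sqrt d$ and $L=\lceil(1+1/\eta)^{1/2}\rceil$, so that $L^2\eta\ge1+\eta$ and $L^2\le(1+\sqrt2)^2/\eta\le6\sqrt d\,\kappa$. For $i=0,\dots,d$, the cube
\[
c-\tfrac{i\eta}{d+1}(1,\dots,1)+[0,L^2\eta]^d
\]
contains $K$. Divide it into $L^{2d}$ open cells of side $\eta$. After an affine change of variables, Lemma~\ref{l:cells} gives $g_{n,i}\ge0$ which is positive exactly on those cells that meet $V_n$. Put $s_n=\sum_{i=0}^d g_{n,i}$. Computing the $N(d+1)$ summands in turn, with the same scratch registers, gives the stated size.

Let $u\in K$. Two points of one cell are less than $\rho$ apart, so $s_n(u)=0$ if $\dist(u,V_n)\ge\rho$. On the other hand, each of the $d$ coordinates of $u$ lies on a wall of at most one of the $d+1$ grids. So $u$ lies in an open cell of some grid, and $s_m(u)>0$ for any $m$ with $u\in V_m$.
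\end{proof}

\subsection{Proof of the Main Theorem}\label{s:mainproof}

\begin{proof}[Proof of Proposition~\ref{p:pointwise}]
\textbf{Step 1 - Classifying.}
The excess cost of the $n$-th head is
\[
e_n(x)=\W(f(x),\hat\mu_n)-\min_m\W(f(x),\hat\mu_m).
\]
By the triangle inequality, $0\le e_n\le B:=\max_{m,m'}\W(\hat\mu_m,\hat\mu_{m'})$ and $|e_n(x)-e_n(x')|\le2\W(f(x),f(x'))$. The sets $V_n=\varphi(\{e_n=0\})$ cover $K$. Let $\rho=1/\kappa(\epsilon/3)$.

Lemma~\ref{l:relu} (for ReLU) or Lemma~\ref{l:power} (in general) gives a program which is a $\rho$-classifier for these sets. This property survives small uniform perturbations. So Lemma~\ref{l:programs} gives a network $s$, bounded as in Table~\ref{tab:rates}, which is a $\rho$-classifier. Let $\gamma>0$ be a margin for $s$.

\textbf{Step 2 - Rescaling.}
For $\lambda>0$, let $w(x)=\Softmax(\lambda s(\varphi(x)))$ and $\hat T(x)=\sum_n w_n(x)\hat\mu_n$. The network $\lambda s$ has the same size as $s$. For each $x$ and $n$ there are two cases.
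\begin{itemize}
\item If $\dist(\varphi(x),V_n)<\rho$, then \eqref{e:resolution} gives an $x'$ with $e_n(x')=0$ and $\W(f(x),f(x'))\le\epsilon/3$. Hence $e_n(x)\le2\epsilon/3$.
\item Otherwise $w_n(x)\le\exp(-\lambda\gamma)$.
\end{itemize}
By \eqref{e:convex},
\[
\W(f(x),\hat T(x))-\min_m\W(f(x),\hat\mu_m)\le\sum_n w_n(x)\,e_n(x)\le\tfrac23\epsilon+NB\exp(-\lambda\gamma).
\]
The right-hand side does not depend on $x$, and it is at most $\epsilon$ for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $P$ be a $1/\kappa(\epsilon_Q/3)$-net of $K$. By \eqref{e:resolution}, every $f(x)$ is within $\epsilon_Q/3$ of $f(\varphi^{-1}(P))$. So a least $N$ exists, and $N\le\#P\le(3\kappa(\epsilon_Q/3))^d$ by \eqref{e:net}. A least $Q$ exists because finitely supported measures are dense.

Apply Proposition~\ref{p:pointwise} with $\epsilon=\epsilon_A+\epsilon_S$. For every $x\in\X$,
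\[
\W(f(x),\hat T(x))\le\min_n\W(f(x),\mu_n)+\max_n\W(\mu_n,\hat\mu_n)+\epsilon_A+\epsilon_S\le R+\epsilon_A+\epsilon_Q/2 .
\]
This is (ii), and (i) follows because $R<\epsilon_Q/2$.
\end{proof}

\begin{remark}[The Proof Without Rates]\label{r:blackbox}
The map $u\mapsto(-\min\{\rho,\dist(u,V_n)\})_{n=1}^N$ is a $\rho$-classifier, so every dense subset of $C(K,\R^N)$ contains one. Given any density theorem for networks, this observation replaces all of Appendix~\ref{s:lemmata} in the proof of (i) and (ii).
\end{remark}

\end{document}
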